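# A Stitched Surrogate Model for Rate-Optimal Multi-Task Controller Tuning under Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric regret rates for controller tuning usually deteriorate with the number of parameters or states. We show that, under nondegenerate Gaussian process noise, the only dimension in the optimal regret exponent is the number of inputs. We consider a known family of $N$ controllers, an unknown plant with measured state in a bounded operating region, and an arbitrary sequence of bounded trajectory costs that is fixed in advance. If the plant is $\nu$-Hölder in its $n_u$ inputs, the expected regret over $T$ episodes, against the best controller for each task, is $\tilde O(T^{(\nu+n_u)/(2\nu+n_u)}\log N)$. This exponent is optimal. For plants that are uniformly analytic in the input, the rate is $\tilde O(\sqrt T\log N)$. No continuity in the state is needed, controllers may have memory, and only members of the family are ever executed. The bounds are polynomial in the horizon and independent of the number of tasks. Their prefactor is exponential in the state dimension, which we show to be unavoidable. The results concern the number of experiments, not computation.

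## I. Introduction

Bayesian optimization (BO) is widely used to tune controllers, such as model predictive control (MPC), from closed-loop experiments [2]. Hirt, Theiner, Pfefferkorn, and Findeisen [1] replace its black-box surrogate by a hierarchical one. They learn the parameter-dependent closed-loop dynamics, roll them out, and evaluate the known cost on the rollout. Their simulations show faster learning and transfer between tasks.

The regret bound in [1] does not explain these gains. It concerns a single task, only matches the black-box rate, and can grow exponentially with the horizon. It also places the closed-loop map in the reproducing kernel Hilbert space (RKHS) of the squared exponential kernel, although MPC laws are typically nonsmooth and can be discontinuous. This leaves open how much the structure of a control loop is worth.

We answer this question for loops with full-rank process noise. A black-box surrogate is a function of the $n_p$ parameters, and the surrogate of [1] is a function of these and the $n_x$ states. We show that neither number belongs in the regret exponent. The cart-pole benchmark of [1], for example, has $n_x=4$, $n_p=5$, and $n_u=1$. With these dimensions and smoothness $5/2$, the optimal black-box rate is $T^{3/4}$ [3], [4], while ours is $T^{7/12}$. Our surrogate does not identify the plant. It estimates the distribution of closed-loop trajectories by stitching recorded transitions together with signed weights.

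Kernel-based reinforcement learning achieves polynomial dependence on the horizon with a kernel on states and inputs [5], [6]. For Sobolev transition models, Hu and Simchi-Levi [7] obtain the minimax exponent $\max\{\frac{\nu+n_u}{2\nu+n_u},\frac{\nu+n_u+3n_x/2}{2\nu+n_u+2n_x}\}$. They compete with all policies, whereas we compete with a given family, and they require smoothness in the state. For a single step, rates that depend only on the action dimension are known from contextual bandits [8].

That Gaussian noise gives transitions a known linear structure was observed in [9]. The closest multi-step result is by Huang, Chen, and Jiang [10], who estimate state distributions in low-rank models with known density features. They treat finitely many actions and memoryless policies, explore with uniformly random actions, and bound sample complexity. Smoothness in the action alone is used in [11], with a model class that contains the truth. To our knowledge, no earlier result gives the optimal regret for tuning general controllers on plants without regularity in the state.

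Several ingredients are borrowed. Artificial trajectories built from recorded transitions appear in [12], under Lipschitz assumptions. We also use local polynomials [4], counterfactual evaluation of past policies [13], separate data sets for successive accuracy levels [14], sampling probabilities inverse to the suboptimality [15], and the log-determinant argument of [16].

The contributions are:

1. a surrogate with a computable error bar, whose error grows polynomially with the horizon even for controllers with memory and non-additive costs;
2. a multi-task algorithm whose regret exponent involves only $n_u$ and the input smoothness, with an extension to continuous parameter sets that covers discontinuous MPC;
3. lower bounds showing that the exponent is optimal, that cost-only feedback can be exponentially worse, and that process noise is necessary.

Section II gives the setting. Section III presents the surrogate and the regret bound, and Section IV contains the lower bounds.

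## II. Fundamentals

We first state the learning problem and then derive two representations of the transition density.

### A. Problem Formulation

Consider the plant
$$x_{k+1}=f_k(x_k,u_k)+w_k,\qquad k=0,\dots,K-1,$$
with unknown measurable maps $f_k$ and independent noise $w_k\sim\mathcal N(0,\Sigma_w)$. Inputs lie in $\mathcal U=[0,1]^{n_u}$. Every episode starts at the same point of the operating region $\mathcal X=[0,1]^{n_x}$, and the state is measured. If the state leaves $\mathcal X$, the episode is aborted and all remaining states are recorded as $\dagger$. No stability is assumed.

A controller is a known measurable law
$$u_k=\pi_k(x_0,\dots,x_k;\theta)\in\mathcal U,\qquad\theta\in\Theta .$$
This includes MPC as well as controllers with integrators or observers. Until Corollary 1, $\Theta$ is finite with $N$ elements.

A task is a measurable cost $\ell(x_{0:K},u_{0:K-1})\in[0,1]$, such as a normalized sum of stage costs, an overshoot, or a settling time. In episode $t=1,\dots,T$, with $T\ge2$ known, the learner receives $\ell_t$, selects $\theta_t$, and observes the trajectory. With $J_t(\theta)=\mathbb E_\theta\,\ell_t$, the regret is
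$$R_T=\sum_{t=1}^T\Big(J_t(\theta_t)-\inf_{\theta\in\Theta}J_t(\theta)\Big).$$
Unlike the analysis in [1], this concerns the expected cost of the noisy loop.

**Assumption 1 (Tasks).** The sequence $\ell_1,\dots,\ell_T$ is fixed before the first episode.

The learner does not know future tasks, and all $T$ tasks may differ.

**Assumption 2 (Process Noise).** $\Sigma_w\succeq\sigma^2I$ for a known $\sigma\in(0,1]$.

**Assumption 3 (Input Smoothness).** One of the following holds, with known constants, for all $k$ and $x\in\mathcal X$.

(a) With $l=\lceil\nu\rceil-1$ and $\nu>0$, the partial derivatives of $f_k(x,\cdot)$ of orders $1,\dots,l$ have norm at most $H$. Those of order $l$ are $(\nu-l)$-Hölder with constant $H$.

(b) $f_k(x,\cdot)$ has a holomorphic, $H$-Lipschitz extension to the complex $\varrho$-neighborhood of $\mathcal U$, with inputs measured in the maximum norm.

Case (a) includes Matérn RKHS balls of non-integer smoothness $\nu$. Case (b) includes squared exponential RKHS balls and all control-affine plants with bounded input gain.

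### B. A Reproducing Kernel for the State

Let $\bar{\mathcal X}=\mathcal X\cup\{\circ,\dagger\}$, where $\circ$ is a separate copy of the initial state. We equip it with the probability measure $\frac13(\mathrm{Leb}+\delta_\circ+\delta_\dagger)$. All state integrals, densities, $L^1$ norms, and volumes $|\cdot|$ refer to this measure. Controllers and costs are extended by zero where undefined.

Let $p_\circ$ be the initial density and $p_k(\cdot|x,u)$ the transition density, with $\dagger$ absorbing. We write $\kappa p(x)=\int\kappa(x,y)p(y)\,dy$. The symbol $\tilde O$ hides constants and powers of logarithms of the problem parameters other than $N$. These constants and powers depend only on $n_x,n_u,\nu$.

**Lemma 1 (State Kernel).** Under Assumption 2, there are a known function $\kappa$ and a constant $1\le\Lambda=\tilde O(\sigma^{-n_x})$ such that $|\kappa|\le\Lambda$ and, for $p=p_\circ$ and every transition density $p$,
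$$p\le\Lambda,\qquad|\kappa p-p|\le\tfrac1T,\qquad\int|\kappa(x,y)|\,p(y)\,dy\le\Lambda p(x)+\tfrac1T .\tag{1}$$

*Proof.* Let $L\ge1$ be the smallest integer with $9D\sigma^{-n_x}2^{-L}\le1/T$, where $D=(2L+1)^{2n_x}$. Divide $\mathcal X$ into cubes of side $1/\lceil4\sqrt{n_xL}/\sigma\rceil$. On each cube $Q$, let $\kappa$ be the kernel of the orthogonal projection onto polynomials of degree at most $2L$ in each variable. Set $\kappa(\circ,\circ)=\kappa(\dagger,\dagger)=3$, and $\kappa=0$ for all other pairs.

The Legendre expansion gives $|\kappa|\le\Lambda:=D/|Q|$ and $\int|\kappa(x,y)|dy\le D$. Moreover, $p\le3\sigma^{-n_x}\le\Lambda$ and $3D\le\Lambda$. The remaining claims are immediate at the two atoms and for point masses.

So let $x\in Q$, let $p$ be Gaussian on $\mathcal X$, and let $r$ be the Mahalanobis distance from $x$ to the mean. The Mahalanobis diameter of $Q$ is at most $1/(4\sqrt L)$. If $r>2\sqrt L$, then $p\le3\sigma^{-n_x}2^{-L}$ on $Q$, which gives (1). Otherwise $p(y)=p(x)e^{P(y)}$ on $Q$, where $P$ is quadratic, $P(x)=0$, and $|P|\le1$. This gives the last inequality in (1). The kernel reproduces $\sum_{i\le L}P^i/i!$, which is within $3\cdot2^{-L}$ of $e^P$. This gives the middle inequality. ∎

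### C. Local Polynomial Features for the Input

**Lemma 2 (Input Features).** Under Assumptions 2 and 3, there are a known partition of $\mathcal U$ into $A$ cells and a known map $\phi:\mathcal U\to[0,1]^q$, with first component $1$, such that the following holds. For every $k$, $x$, and cell $c$, some $g:\bar{\mathcal X}\to\mathbb R^q$ satisfies
$$\int\|g(y)\|\,dy\le B,\qquad\|p_k(\cdot|x,u)-\phi(u)^\top g\|_1\le\alpha\quad\text{for all }u\in c.\tag{2}$$
In case (a), for any integer $M\ge1$, one can take $A=M^{n_u}$, $q=O(1)$, $B=O((1+H/\sigma)^{\lceil\nu\rceil})$, and $\alpha=BM^{-\nu}$. In case (b), with $r=\min\{\varrho,\sigma/H\}$, one can take $A=\lceil2/r\rceil^{n_u}$, $q=O(\log^{n_u}T)$, $B=2^{n_u+1}$, and $\alpha=1/T$.

*Proof.* Use cubes of side $1/M$ and monomials in $\xi=M(u-u_c)$, where $u_c$ is the lower corner of the cube. Collapsing the exterior of $\mathcal X$ to $\dagger$ is a linear contraction in $L^1$, so it suffices to expand the Gaussian density on $\mathbb R^{n_x}$. The case $x=\dagger$ is trivial.

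The map from the mean to the density in $L^1$ is smooth, and its $i$-th derivative has norm $O(\sigma^{-i})$. In case (a), the chain rule shows that $u\mapsto p_k(\cdot|x,u)$ has $\nu$-Hölder norm $O((1+H/\sigma)^{\lceil\nu\rceil})$. Taylor's theorem gives (2).

A Gaussian density whose mean has imaginary part $b$ has $L^1$ norm $\exp(b^\top\Sigma_w^{-1}b/2)$. In case (b), the density is therefore holomorphic in $u$, with $L^1$ norm below $2$, on the polydisc of radius $r$ around $u_c$. For $M=\lceil2/r\rceil$, Cauchy's estimate bounds the coefficient of $\xi^a$ by $2^{1-|a|}$. Truncation at degree $O(\log T)$ in each variable gives (2). ∎

We may assume $B\ge1$ and $\alpha\ge1/T$. We also assume $\alpha\le1$, since the regret bound (13) below is otherwise trivial.

## III. Stitched Surrogate Model

We construct the surrogate, bound its error for a fixed list of experiments, and then show how to select the experiments. Throughout, we use
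$$z=\log(160q^2K^2A\Lambda T),\qquad\beta=5q\Lambda z,\qquad\lambda=4\beta^2,$$
$$C_1=10B\beta,\qquad\Gamma=16K^3C_1^2+2^{16}K\Lambda^4 .$$

### A. Surrogate Model

Fix an accuracy $\varepsilon\in[1/T,1]$ and put $\zeta=\varepsilon/\Gamma$. The data are $n\le T$ independent episodes $(x_{s,k},u_{s,k})_k$, run with fixed parameters $\theta_1,\dots,\theta_n$. Each episode independently receives a uniformly random *role* in $\{\mathrm d,0,\dots,K-1\}$. Let $\mathcal I_{\mathrm d},\mathcal I_0,\dots,\mathcal I_{K-1}$ be the resulting index sets. Episodes in $\mathcal I_{\mathrm d}$ determine weights, and episodes in $\mathcal I_k$ supply transitions for step $k$.

*1) Regression Weights:* Since the controller is known, we can compute the input
$$u_{s,k}(x)=\pi_k(x_{s,0},\dots,x_{s,k-1},x;\theta_s)$$
that episode $s$ would have applied at any state $x$. For given $(k,x,c)$, let
$$\phi_s=\phi(u_{s,k}(x))\,\mathbf 1\{u_{s,k}(x)\in c\},\qquad\hat V=\lambda I+\sum_{s\in\mathcal I_{\mathrm d}}\kappa(x,x_{s,k})\,\phi_s\phi_s^\top .$$
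For $u\in c$, define an uncertainty, a damping factor, and a weight by
$$\begin{aligned}v_k(x,u)&=(1+\alpha^2\hat V_{11})\,\phi(u)^\top\hat V^{-1}\phi(u),\\ \chi_k(x,u)&=\max\{0,\,1-v_k(x,u)/\zeta\},\\ \omega_k(x,u,u')&=\chi_k(x,u)\,\phi(u)^\top\hat V^{-1}\phi(u')\,\mathbf 1\{u'\in c\}.\end{aligned}$$
If $\hat V$ is not positive definite, set $\chi_k=\omega_k=0$.

*2) Surrogate via Stitched Rollouts:* Fix a candidate $\theta$ and a function $\psi:\bar{\mathcal X}^{K+1}\to[0,1]$. For a history $h\in\bar{\mathcal X}^k$ and a bounded function $\rho$, define $F_K(h,\rho)=\int\rho(y)\psi(h,y)\,dy$ and, for $k<K$,
$$F_k(h,\rho)=\sum_{s\in\mathcal I_k}\rho(x_{s,k})\;\omega_k\big(x_{s,k},\pi_k(h,x_{s,k};\theta),u_{s,k}\big)\;F_{k+1}\big((h,x_{s,k}),\kappa(\cdot,x_{s,k+1})\big).\tag{3}$$
The surrogate is $\hat\mu_\theta(\psi)=F_0(\emptyset,p_\circ)$. It sums over all ways of choosing one recorded transition per step. The kernel $\kappa$ joins consecutive transitions, and $\omega_k$ corrects for the input. Each transition is used exactly at the state where it was recorded, which is why no regularity in the state is needed.

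*3) Approximate Closed-Loop Cost:* For a task $\ell$ with expected cost $J$, let $\psi_\ell$ be its value on a state trajectory with inputs generated by $\theta$. Set
$$\hat J(\theta)=\hat\mu_\theta(\psi_\ell),\qquad\hat r(\theta)=2\big(1-\hat\mu_\theta(1)\big)+3\varepsilon .\tag{4}$$
The damping removes probability mass where data are scarce, and the lost mass serves as the error bar.

### B. Error Bounds

Let $p_{s,k}$ be the conditional density of $x_{s,k}$ given the earlier states of episode $s$. For given $(k,x,c)$, define
$$M_s=\mathbb E\big[p_{s,k}(x)\phi_s\phi_s^\top\big],\qquad V=\lambda I+\frac1{K+1}\sum_{s=1}^nM_s,\qquad V'=\lambda I+\sum_{s\in\mathcal I_k}M_s .$$
Let $\mathcal Z$ be the set of states $x$ for which, for some $k$ and $c$, one of the operator norm bounds
$$\|V^{-1/2}(\hat V-V)\|\le\beta,\qquad\|V^{-1/2}(V'-V)\|\le\beta\tag{5}$$
fails. Since $V\succeq4\beta^2I$, outside $\mathcal Z$ both $\hat V$ and $V'$ lie between $\frac12V$ and $\frac32V$.

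**Lemma 3 (Exceptional States).** $\mathbb E|\mathcal Z|\le1/(40K\Lambda T)$.

*Proof.* Fix $(k,x,c)$, and let $Y_s$ be a fixed entry of $V^{-1/2}\phi_s\phi_s^\top$. Then $|Y_s|\le\sqrt{q/\lambda}\le1$. Also,
$$\frac1{K+1}\sum_s\mathbb E[p_{s,k}(x)Y_s^2]\le1,$$
because the left side is at most a diagonal entry of $V^{-1/2}(V-\lambda I)V^{-1/2}$.

The variables $X_s=\mathbf 1\{s\in\mathcal I_{\mathrm d}\}\kappa(x,x_{s,k})Y_s$ are independent and bounded by $\Lambda$. Since $Y_s$ depends only on states before step $k$, (1) gives $\sum_s\mathbb EX_s^2\le2\Lambda^2$. It also shows that $\sum_s\mathbb EX_s$ is within $1$ of the corresponding entry of $V^{-1/2}(V-\lambda I)$.

By Bernstein's inequality, with probability at least $1-2e^{-z}$, this entry of $V^{-1/2}(\hat V-V)$ has absolute value at most $2\Lambda\sqrt z+\frac43\Lambda z+1\le5\Lambda z$. The same argument applies to $V'$ with $X_s=\mathbf 1\{s\in\mathcal I_k\}\mathbb E[p_{s,k}(x)Y_s]$. Hence (5) fails with probability at most $4q^2e^{-z}$. Sum over $(k,c)$ and integrate over $x$. ∎

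In Lemmas 4 and 5, we condition on the roles and on the episodes in $\mathcal I_{\mathrm d}$. This fixes $\mathcal Z$ and leaves the other episodes independent, with their original laws. We also modify the surrogate by setting $\chi_k=\omega_k=0$ for $x\in\mathcal Z$. Lemma 6 removes this modification.

Define a measure on $\mathcal U$ by
$$m_{k,x}(E)=\sum_{s\in\mathcal I_k}\mathbb E\big[p_{s,k}(x)\mathbf 1\{u_{s,k}(x)\in E\}\big].$$
Then $\int_c\phi\phi^\top dm_{k,x}=V'-\lambda I$. For bounded $\Phi$,
$$\sum_{s\in\mathcal I_k}\mathbb E\,\Phi(x_{s,k},u_{s,k},x_{s,k+1})=\iiint\Phi(x,u',y)\,p_k(y|x,u')\,dy\;m_{k,x}(du')\,dx.\tag{6}$$
One stitching step thus acts, on average, as the signed transition density
$$\bar p_k(\cdot|x,u)=\kappa\tilde p_k(\cdot|x,u),\qquad\tilde p_k(\cdot|x,u)=\int\omega_k(x,u,u')\,p_k(\cdot|x,u')\,m_{k,x}(du').$$

**Lemma 4 (One-step Error Bound).** For all $k,x,u$, with arguments suppressed,
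$$\int\omega_k^2\,dm_{k,x}\le3\zeta(1-\chi_k),\qquad\|\bar p_k-\chi_kp_k\|_1\le C_1\sqrt{\zeta(1-\chi_k)}.\tag{7}$$
Moreover, $\|\bar p_k\|_1\le1+\frac1{4K}$ and $|\bar p_k|\le2\Lambda$.

*Proof.* All claims are trivial if $\chi_k=0$. Otherwise $x\notin\mathcal Z$ and $v_k=\zeta(1-\chi_k)$. Put $a=\hat V^{-1}\phi(u)$ and $\eta=(\phi(u)^\top\hat V^{-1}\phi(u))^{1/2}$. We have $V'\preceq3\hat V$, and the first component of $\phi$ is $1$. With the Cauchy–Schwarz inequality, this gives
$$\int_c(a^\top\phi)^2dm_{k,x}\le3\eta^2,\qquad\int_c|a^\top\phi|\,dm_{k,x}\le3\eta\sqrt{\hat V_{11}},\qquad1\le\eta\sqrt{\hat V_{11}}.\tag{8}$$
The first claim follows since $\eta^2\le v_k$.

By (1) and (2), both $p_k(\cdot|x,u')$ and $\kappa p_k(\cdot|x,u')$ are within $2\alpha$ of $\phi(u')^\top g$ in $L^1$, for $u'\in c$. By (8), both $\tilde p_k/\chi_k-p_k$ and $\bar p_k/\chi_k-p_k$ are therefore within $7\alpha\eta\sqrt{\hat V_{11}}$ of
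$$a^\top(V'-\lambda I)g-\phi(u)^\top g=a^\top(V'-\hat V-\lambda I)g .$$
We have $\|V^{1/2}a\|\le\sqrt2\,\eta$, and (5) gives $\|V^{-1/2}(V'-\hat V-\lambda I)\|\le2\beta+\sqrt\lambda=4\beta$. Both differences thus have $L^1$ norm at most
$$\eta\Big(6B\beta+7\alpha\sqrt{\hat V_{11}}\Big)\le C_1\sqrt{v_k}.$$
This proves (7). Since $C_1\sqrt\zeta\le1/(4K)$, both $\bar p_k$ and $\tilde p_k$ have norm at most $1+\frac1{4K}$. Finally, $|\bar p_k|\le\Lambda\|\tilde p_k\|_1\le2\Lambda$. ∎

We next compare the surrogate with the damped closed loop. Along a state sequence $y_0,y_1,\dots$, inputs are understood to be generated by $\theta$. Define
$$d_k(y_{0:k})=p_\circ(y_0)\prod_{i<k}\chi_i(y_i,u_i)\,p_i(y_{i+1}|y_i,u_i),\qquad\tau=1-\int d_K=\sum_{k<K}\int d_k\,(1-\chi_k).$$

**Lemma 5 (Multi-step Error Bound).** For each $\psi$, with conditional probability at least $39/40$,
$$\Big|\hat\mu_\theta(\psi)-\int d_K\psi\Big|\le\frac\tau4+\varepsilon .$$

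*Proof.* We first show by backward induction that $\mathbb EF_k(h,\rho)^2\le8\Lambda^2$ for all $h$ and all $|\rho|\le\Lambda$. This is clear for $k=K$. For $k<K$, continue the history $h$ with the signed densities
$$\bar d_i(y_{k:i})=\rho(y_k)\prod_{k\le l<i}\bar p_l(y_{l+1}|y_l,u_l),\qquad i\ge k.$$
Lemma 4 gives $\|\bar d_i\|_1\le2\Lambda$. It also gives $\int|\bar d_i(y,x)|\,dy\le4\Lambda^2$ for every $x$, where $y=y_{k:i-1}$ and the integral is absent for $i=k$.

Let $\mathcal F_i$ be generated by the episodes with roles $i,\dots,K-1$. Each $F_l$ is linear in its second argument. Applying (6) repeatedly to (3) therefore yields $\mathbb EF_k=\int\bar d_K\psi$ and $\mathbb E[F_k|\mathcal F_i]=\sum_{s\in\mathcal I_i}X_s$, where
$$X_s=\int\bar d_i(y,x_{s,i})\;\omega_i\big(x_{s,i},\pi_i(h,y,x_{s,i};\theta),u_{s,i}\big)\;F_{i+1}\big((h,y,x_{s,i}),\kappa(\cdot,x_{s,i+1})\big)\,dy .$$
Given $\mathcal F_{i+1}$, these summands are independent. Orthogonality of martingale increments gives
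$$\operatorname{Var}F_k\le\sum_{i=k}^{K-1}\sum_{s\in\mathcal I_i}\mathbb EX_s^2 .$$
Apply the Cauchy–Schwarz inequality to $X_s$ with weight $|\bar d_i|$. The random map $F_{i+1}$ is independent of episode $s$, so the induction hypothesis bounds its second moment. With (6) and (7), we obtain
$$\operatorname{Var}F_k\le4\Lambda^2\cdot8\Lambda^2\cdot3\zeta\sum_{i=k}^{K-1}\int|\bar d_i|\,(1-\chi_i).\tag{9}$$
Hence $\mathbb EF_k^2\le4\Lambda^2+192K\Lambda^5\zeta\le8\Lambda^2$, which closes the induction.

Now take $k=0$ and $\rho=p_\circ$. We have the telescoping identity
$$\bar d_i-d_i=\sum_{l<i}d_l\,(\bar p_l-\chi_lp_l)\,\bar p_{l+1}\cdots\bar p_{i-1}.$$
Lemma 4, the Cauchy–Schwarz inequality, and $16K^3C_1^2\zeta\le\varepsilon$ give
$$\|\bar d_i-d_i\|_1\le2C_1\sqrt\zeta\sum_{l<K}\int d_l\sqrt{1-\chi_l}\le2C_1\sqrt{K\zeta\tau}\le\frac{\sqrt{\varepsilon\tau}}{2K}.$$
The bias of $\hat\mu_\theta(\psi)$ is thus at most $\tau/8+\varepsilon/2$, and the sum in (9) is at most $2\tau+\varepsilon$. Since $\Lambda^4\zeta\le2^{-16}\varepsilon$,
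$$40\operatorname{Var}\hat\mu_\theta(\psi)\le\tfrac1{16}\varepsilon(2\tau+\varepsilon)\le(\tau/8+\varepsilon/2)^2 .$$
Chebyshev's inequality concludes the proof. ∎

How well the experiments cover a candidate is measured by the deterministic quantity
$$W(\theta\mid\theta_{1:n})=\sum_{k<K}\mathbb E_\theta\Big[(1+\alpha^2V_{11})\,\phi(u_k)^\top V^{-1}\phi(u_k)\Big],$$
where $V$ is evaluated at $k$, $x_k$, and the cell of $u_k$. It is used only in the analysis.

**Lemma 6 (Surrogate Error Bound).** For each candidate and task, with probability at least $9/10$, the unmodified surrogate (4) satisfies
$$|\hat J(\theta)-J(\theta)|\le\hat r(\theta),\qquad2\hat r(\theta)\le15\varepsilon+15\,\Gamma\,W(\theta\mid\theta_{1:n})/\varepsilon .\tag{10}$$

*Proof.* We exclude four events, each of probability at most $1/40$.

The first is that $x_{s,k}\in\mathcal Z$ for some $k$ and $s\in\mathcal I_k$. Its probability is at most $T\Lambda\,\mathbb E|\mathcal Z|$. Outside it, the modified and unmodified surrogates agree, because (3) evaluates weights only at these states. The second is $K\Lambda|\mathcal Z|>\varepsilon$, which is controlled by Lemma 3 and Markov's inequality. The other two are the failures of Lemma 5 for $\psi=1$ and $\psi=\psi_\ell$.

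Lemma 5 with $\psi=1$ gives $\frac32\tau+\varepsilon\le\hat r\le\frac52\tau+5\varepsilon$. The density $d_K$ lies below the true trajectory density and has mass $1-\tau$. Hence $|\hat J-J|\le\frac54\tau+\varepsilon\le\hat r$.

Outside $\mathcal Z$, we have $1-\chi_k\le v_k/\zeta$, and $v_k$ is at most three times the integrand in $W$. Therefore
$$\tau\le K\Lambda|\mathcal Z|+3W/\zeta\le\varepsilon+3\Gamma W/\varepsilon,$$
which gives the second bound in (10). ∎

**Lemma 7 (Cumulative Uncertainty).** For every sequence $\theta_1,\dots,\theta_n$ with $n\le T$,
$$\sum_{s=1}^nW(\theta_s\mid\theta_{1:s-1})\le\gamma:=4K^2q\log(1+T)\,(2\lambda A+\alpha^2T).$$

*Proof.* Let $V^{(s)}$ be the matrix $V$ formed from $\theta_{1:s}$. The $s$-th term equals
$$\sum_{k,c}\int\big(1+\alpha^2V^{(s-1)}_{11}\big)\operatorname{tr}\big((V^{(s-1)})^{-1}M_s\big)\,dx .$$
We have $\operatorname{tr}M_s\le q\Lambda\le\lambda$. Also, $\operatorname{tr}X\le2\log\det(I+X)$ for $X\succeq0$ with trace at most $1$. For fixed $(k,x,c)$, the traces therefore sum to at most
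$$2(K+1)\log\det(V^{(n)}/\lambda)\le4Kq\log(1+T).$$
Finally, $V^{(s-1)}_{11}\le V^{(n)}_{11}$ and $\sum_c\int V^{(n)}_{11}dx\le\lambda A+T$. ∎

### C. Selection Rule

Lemma 6 requires that the parameters in a data set do not depend on the outcomes in that set. We ensure this with a cascade of separate data sets. Let $S=2\lceil\log_2N\rceil+2$, and let $G$ be the smallest odd integer with $G\ge23\log(T^3SN)$. Let $\bar\jmath$ be the smallest positive integer with $4^{\bar\jmath}\ge T/(\Gamma\gamma SG)$.

There is one data set for each *label* $(j,i,g)$ with $1\le j\le\bar\jmath$, $1\le i\le S$, and $1\le g\le G$. It uses the accuracy $\varepsilon_j=2^{-j}\ge1/T$. We call $j$ a *level* and $(j,i)$ a *stage*.

For the current task, a stage assigns two endpoints to $\theta$: the medians of $\hat J-\hat r$ and of $\hat J+\hat r$ over its $G$ data sets. It *resolves* $\theta$ if the second endpoint exceeds the first by at most $32\varepsilon_j$. Episode $t$ proceeds as follows.

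1. Set $\mathcal A_1=\Theta$. For $j=1,\dots,\bar\jmath$:
   - Set $\mathcal B_{j,1}=\mathcal A_j$. Obtain $\mathcal B_{j,i+1}$ from $\mathcal B_{j,i}$ by removing the candidates resolved by stage $(j,i)$. Call level $j$ *complete* if $\mathcal B_{j,S+1}=\emptyset$.
   - If it is complete, estimate each cost by the midpoint of the endpoints from the first resolving stage. Let $\mathcal A_{j+1}$ contain the elements of $\mathcal A_j$ whose estimate is within $32\varepsilon_j$ of the smallest. Otherwise, set $\mathcal A_{j+1}=\mathcal A_j$.
2. Independently of the past, draw a label $(j,i,g)$ and a role. Level $j$ has probability $P_j=2^j/(2^{\bar\jmath+1}-2)$, and the other draws are uniform.
3. Run a uniformly random $\theta_t\in\mathcal B_{j,i}$, or $\theta_t\in\mathcal A_j$ if that set is empty. Store the episode in data set $(j,i,g)$ only.

### D. Regret Bounds

**Theorem 1 (Multi-Task Regret).** Let Assumptions 1–3 hold and $|\Theta|=N$. In case (a), with $M=\lceil T^{1/(2\nu+n_u)}\rceil$, the selection rule satisfies
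$$\mathbb ER_T=\tilde O\Big(K^{5/2}\,\sigma^{-3n_x}\,(1+H/\sigma)^{2\lceil\nu\rceil}\,\log(2N)\;T^{\frac{\nu+n_u}{2\nu+n_u}}\Big).$$
In case (b), it satisfies
$$\mathbb ER_T=\tilde O\Big(K^{5/2}\,\sigma^{-3n_x}\,(1+1/\varrho+H/\sigma)^{n_u/2}\,\log(2N)\;\sqrt T\Big).$$

*Proof.* *Independence.* Order the stages lexicographically. The set from which an episode of stage $(j,i)$ draws its parameter depends only on the task and on data of earlier stages. Condition on all labels, on all random seeds used in step 3, and on the roles and noise of all episodes of earlier stages.

By induction over the stages and Assumption 1, this fixes every parameter run in stage $(j,i)$. The roles and noise of its episodes remain independent, with their original laws. Hence, at every time, Lemma 6 applies independently to its $G$ data sets.

*Valid intervals.* Let $\mathcal E$ be the event that, for every episode, stage, and candidate, (10) holds in more than $3G/4$ of the data sets. Hoeffding's inequality gives
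$$\Pr(\mathcal E^c)\le T\bar\jmath SNe^{-0.045G}\le1/T .$$
Let $W_{t,j,i,g}(\theta)$ be the value of $W$ for data set $(j,i,g)$ before episode $t$, and let $\bar W_{t,j,i}(\theta)$ be its average over $g$. At least $3G/4$ data sets have $W\le4\bar W$. On $\mathcal E$, a majority satisfies both this bound and (10).

The median endpoints therefore enclose $J_t(\theta)$ and differ by at most $30\varepsilon_j+120\Gamma\bar W/\varepsilon_j$. In particular,
$$\theta\text{ is not resolved by stage }(j,i)\quad\Longrightarrow\quad\bar W_{t,j,i}(\theta)\ge\frac{\varepsilon_j^2}{60\Gamma}.\tag{11}$$

*Instantaneous regret.* On $\mathcal E$, the estimates at a complete level $j$ have error at most $16\varepsilon_j$. A minimizer of $J_t$ is thus never eliminated. If level $j$ is complete, every element of $\mathcal A_{j+1}$ is suboptimal by at most $64\varepsilon_j=128\varepsilon_{j+1}$. Elements of $\mathcal A_1$ are suboptimal by at most $1\le128\varepsilon_1$.

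Let $j_t$ be the drawn level, and let $U_{t,j}$ indicate that level $j$ is incomplete. Then $\theta_t\in\mathcal A_{j'}$, where $j'$ is the smaller of $j_t$ and the first incomplete level. All levels below $j'$ are complete, so
$$J_t(\theta_t)-\min_\theta J_t(\theta)\le128\Big(\varepsilon_{j_t}+\sum_j\varepsilon_jU_{t,j}\Big).\tag{12}$$

*Incomplete levels.* If $U_{t,j}=1$, the $S$ ratios $|\mathcal B_{j,i+1}|/|\mathcal B_{j,i}|$ have product at least $1/N$. At most $\log_2N\le S/2$ of them are below $1/2$, so their sum is at least $S/4$.

Let $Z_{t,j,i,g}$ be the average of $W_{t,j,i,g}$ over $\mathcal B_{j,i}$, or zero if this set is empty. Bounding each ratio with (11) gives, on $\mathcal E$,
$$U_{t,j}\le\frac{240\,\Gamma}{\varepsilon_j^2\,SG}\sum_{i,g}Z_{t,j,i,g}.$$
The quantity $Z_{t,j,i,g}$ is determined before episode $t$ draws its label. The label equals $(j,i,g)$ with probability $P_j/(SG)$. Step 3 and Lemma 7 therefore give
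$$\frac{P_j}{SG}\,\mathbb E\sum_tZ_{t,j,i,g}\le\mathbb E\sum_{t\text{ with label }(j,i,g)}W_{t,j,i,g}(\theta_t)\le\gamma .$$

*Summation.* Since $2^{-\bar\jmath-1}\le P_j\varepsilon_j\le2^{-\bar\jmath}$, summing (12) yields
$$\mathbb ER_T\le1+128\,\bar\jmath\,\big(T2^{-\bar\jmath}+480\,\Gamma\gamma SG\,2^{\bar\jmath}\big).$$
If $T\ge\Gamma\gamma SG$, this is $O(\log T\sqrt{\Gamma\gamma SG\,T})$ by the choice of $\bar\jmath$. Otherwise the same bound follows from $R_T\le T$. We have $SG=O(\log^2(NT))$ and $\Gamma\gamma=O(K^5B^2\beta^6(A+\alpha^2T))$. Hence
$$\mathbb ER_T=O\Big(K^{5/2}B\beta^3\log T\,\log(NT)\,\big(\sqrt{AT}+\alpha T\big)\Big).\tag{13}$$
Inserting the values from Lemmas 1 and 2 proves both claims. ∎

Continuous parameter sets can be handled without any continuity in $\theta$.

**Corollary 1 (Continuous Parameters).** Let Assumptions 1–3 hold, and let $\Theta$ be arbitrary. Suppose that, for each $k$, each input component of $\{\pi_k(\cdot;\theta):\theta\in\Theta\}$ has pseudo-dimension at most $d$, where $d\ge1$. Suppose also that all tasks are $L_\ell$-Lipschitz in the inputs, in the 1-norm, for a known $L_\ell$. Then the bounds of Theorem 1 are attained with $\log(2N)$ replaced by $K^2d$.

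*Proof.* By Haussler's theorem [17], for a $[0,1]$-valued class of pseudo-dimension $d$, any $\epsilon$-separated subset in $L^1$ of a probability measure has at most $e(d+1)(2e/\epsilon)^d$ elements. Apply this to each of the $Kn_u$ components, with the product of the base measures, and intersect the resulting partitions of $\Theta$. We obtain $\Theta'\subset\Theta$ with $\log|\Theta'|=O(Kd\log(2e/\epsilon))$, such that every $\theta$ has a representative $\theta'\in\Theta'$ within $2\epsilon$ in every component.

Histories up to step $K-1$ have density at most $\Lambda^K$. Along a trajectory of $\theta$, the two controllers thus differ in expectation by at most $\delta=2n_u\epsilon\Lambda^K$ per step. Put $\nu'=\min\{\nu,1\}$ in case (a) and $\nu'=1$ in case (b). Pinsker's inequality gives
$$\|p_k(\cdot|x,u)-p_k(\cdot|x,u')\|_1\le(H/\sigma)\|u-u'\|_1^{\nu'}.$$
Telescoping over the steps and applying Jensen's inequality yields
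$$|J_t(\theta)-J_t(\theta')|\le K\big(L_\ell\delta+(H/\sigma)\delta^{\nu'}\big).$$
This is at most $1/T$ for some $\epsilon$ with $\log(1/\epsilon)=\tilde O(K)$. Apply Theorem 1 to $\Theta'$. ∎

Families definable in an o-minimal structure have finite pseudo-dimension [18]. The corollary therefore covers every MPC whose model, cost, and constraints are semialgebraic in states, inputs, and parameters, provided that ties and infeasibility are resolved by a semialgebraic rule. The optimal control problem may be nonconvex, and its solution may be discontinuous.

## IV. Lower Bounds

We now examine the exponent, the value of trajectory data, and the role of the noise. The constructions adapt standard bump-function [3] and combination-lock arguments. Each uses a single task and $\Sigma_w=\sigma^2I$.

**Theorem 2 (Limits of Closed-Loop Learning).** In each case below, there are a controller family and a task such that every algorithm of the stated kind incurs the stated regret on some plant of the stated class.

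1. *Optimal exponent.* Fix $n_x,n_u,K,\nu,H,\sigma$. For every $T$, with $N\le5^{n_u}T$ controllers and plants satisfying Assumption 3(a), every algorithm has $\mathbb ER_T\ge c\,T^{(\nu+n_u)/(2\nu+n_u)}$. Here $c>0$ does not depend on $T$.
2. *Cost-only feedback.* Let $n_x=n_u=1$ and $\sigma^{-2}=8\log(8K)$. With $N=2^K$ controllers and control-affine plants with $H=1$, every algorithm that observes only episode costs has $\mathbb ER_T\ge T/2$ for $T\le2^{K-3}$.
3. *Necessity of noise.* Let $n_u=1$, $K=n_x+1$, and $M=\lfloor\sigma^{-1}(8\log(16K^2))^{-1/2}\rfloor\ge1$. With $N=M^{n_x}$ controllers and control-affine plants with $H=1$, every algorithm has $\mathbb ER_T\ge T/2$ for $T\le M^{n_x}/4$.

*Proof.* 1) Let $M=\lceil4T^{1/(2\nu+n_u)}\rceil$. Let $\Theta$ be the centers of the $M^{n_u}$ cubes of side $1/M$ in $\mathcal U$, with $u_k=\theta$, and let $\ell=\mathbf 1\{x_1=\dagger\}$. Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)^{n_u}$ with $\varphi(0)=1$. For $\vartheta\in\Theta$, set
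$$f^\vartheta(x,u)=aM^{-\nu}\varphi(M(u-\vartheta))\,e_1 .$$
Choose $0<a\le\min\{1/4,\sigma/(2\sqrt K)\}$, independent of $M$, so that Assumption 3(a) holds. The probability $\Pr(\Delta e_1+w_0\in\mathcal X)$ has a positive derivative on $0\le\Delta\le1/4$. Under $f^\vartheta$, each $\theta\ne\vartheta$ is therefore suboptimal by $\Omega(M^{-\nu})$.

Under the plant $f=0$, some $\vartheta$ is selected at most $TM^{-n_u}\le T/4$ times in expectation. The Kullback–Leibler divergence between the observations under $f=0$ and under $f^\vartheta$ is at most
$$TM^{-n_u}\cdot\frac{Ka^2M^{-2\nu}}{2\sigma^2}\le\frac18 .$$
By Pinsker's inequality, $\vartheta$ is selected at most $T/2$ times in expectation under $f^\vartheta$. The regret is thus $\Omega(TM^{-\nu})$.

2) Let $\Theta=\{0,1\}^K$, where the controller applies the entries of $\theta$ in order, and let $\ell=\mathbf 1\{x_K=\dagger\}$. For a uniformly random $\vartheta\in\Theta$, take $f_k(x,u)=\frac12+|u-\vartheta_k|$, which is affine on $[0,1]$.

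Since $\Pr(w_k\ge\frac12)\le\frac1{8K}$, the controller $\vartheta$ has expected cost at most $1/4$. Each wrong input is survived with probability at most $\frac1{8K}$. Averaged over $\vartheta$, any fixed $\theta$ therefore finishes an episode with probability at most $2^{-K}(1+\frac1{8K})^K\le2^{1-K}$.

Until an episode finishes, the algorithm sees only the cost $1$ and follows a sequence independent of $\vartheta$ and the noise. With probability at least $3/4$, no episode finishes. The expected total cost is thus at least $3T/4$.

3) Let $Q$ round each coordinate to the nearest center of $M$ equal subintervals of $[0,1]$, and let $\Theta=Q(\mathcal X)$. The controller $\theta$ applies its entries in reverse order as the first $n_x$ inputs, followed by the input $0$. For $k<n_x$, take the shift register
$$f_k(x,u)=(u,Q(x)_1,\dots,Q(x)_{n_x-1}).$$
For a uniformly random $\vartheta\in\Theta$, let $f_{n_x}(x,u)$ be the center of $\mathcal X$ if $Q(x)=\vartheta$, and $(3,\dots,3)$ otherwise. Let $\ell=\mathbf 1\{x_K=\dagger\}$.

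With probability at least $7/8$, all noise coordinates of an episode are below $1/(2M)$ in absolute value. The controller $\vartheta$ thus has expected cost at most $1/8$.

Couple the run with one in which the last map always equals $(3,\dots,3)$. There, each episode has expected cost at least $15/16$. The two runs agree unless $Q(x_{n_x})=\vartheta$ in some episode of the second run, which has probability at most $T/M^{n_x}\le1/4$. The expected regret per episode is at least $\frac{15}{16}-\frac14-\frac18>\frac12$. ∎

On the plants of part 2, Theorem 1 gives regret $\tilde O(K^{7/2}\sqrt T)$. Trajectory data thus reduce the number of experiments from exponential to polynomial in $K$. Part 3 shows that a prefactor $\sigma^{-\Omega(n_x)}$ is unavoidable for this plant class as $\sigma\to0$. We do not claim that our powers of $\sigma$, $K$, or $\log N$ are optimal.

## V. Conclusions

For known controller families, measured states, and nondegenerate Gaussian process noise, the minimax regret exponent of multi-task tuning on plants that are $\nu$-Hölder in the input is $(\nu+n_u)/(2\nu+n_u)$. The controller family enters only through its logarithmic size or pseudo-dimension, the horizon enters polynomially, and the number of tasks does not enter. In this setting, the gains in efficiency and transfer that motivated [1] are provable, even for discontinuous controllers with memory.

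The method enumerates candidates, and a direct evaluation of (3) can take time exponential in $K$. Efficient implementations remain open, as do extensions to degenerate noise, partial state measurements, and tasks chosen in response to earlier outcomes.
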